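# Unlimited Sampling of Bandpass Signals: A Short Proof via Folded Newton Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo sampling avoids clipping by folding a signal before it is digitized. Shtendel, Florescu and Bhandari showed that bandpass signals can be recovered from folded samples below the Nyquist rate. Their proof combines the unlimited sampling theorem with the bandpass sampling theorem. We give a short proof that invokes neither. We write the samples as a Newton series and fold its coefficients. Under the sampling condition only finitely many coefficients change, so the error is a polynomial, which a bandpass interpolation filter removes. The argument applies to noiseless, ideal modulo samples of real bandpass signals, with or without finite energy, and needs no amplitude bound. It also replaces the constant $1/(2e)$ in the sampling condition by $\pi/3$, which cannot be increased. Recovery is exact unless a band edge is a multiple of the sampling frequency. In that case the spectrum is recovered at all other frequencies, and bounded signals are determined up to a tone at that edge, an ambiguity that no method can remove.

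**Index Terms.** Analog-to-digital conversion, bandpass sampling, finite differences, modulo sampling, Newton series.

## I. Introduction

An analog-to-digital converter (ADC) records amplitudes within a fixed range and clips whatever exceeds it. The **Unlimited Sensing Framework** (USF) of Bhandari, Krahmer and Raskar [2] overcomes this limit in two stages.

- **Encoding.** The input is reduced modulo $2\lambda$ before sampling, so every measurement lies in $[-\lambda,\lambda)$.
- **Decoding.** The discarded multiples of $2\lambda$ are inferred from redundancy in the samples. For a signal of bandwidth $\Omega$, a sampling period $T\le 1/(2e\Omega)$ suffices, up to an additive multiple of $2\lambda$.

Shtendel, Florescu and Bhandari [1] showed that much longer periods are allowed for bandpass inputs. Their main result, the Unlimited Bandpass Sampling Theorem, is the subject of this paper.

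**Related Work on Unlimited Sampling.** The proof in [2] bounds high-order differences of the samples through Taylor's theorem and Bernstein's inequality. It then inverts the differences one level at a time. Yan *et al.* [3] shortened the bound by using the mean value theorem and reached $T<1/\Omega$, while keeping the recursive inversion. Shtendel and Bhandari [4] enlarged the set of bandpass sampling periods with a carrier-dependent filter. Their proof uses the bound of [2] and assumes an initial run of unfolded samples.

For finite-energy inputs only finitely many samples are folded, which leads to short proofs at any rate above Nyquist [5], [6]. The class used in [1], [2] also contains sinusoids and other non-decaying signals, and these arguments do not extend to it (see Example 3). For periodic lowpass signals, identifiability at an oversampling factor of about three was obtained by Zhang *et al.* [7].

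**Motivation for a Direct Proof.**

*Existing Strategy for Bandpass Signals.* The proof in [1] constructs a lowpass signal with the same samples as the input, unfolds it by [2], and returns to the passband by the bandpass sampling theorem [8]. Much of the work lies in the unfolding, where an integration constant must be found at each intermediate level. Yet errors in these constants only add a polynomial to the samples, and a polynomial has no spectrum away from frequency zero.

*Integer-Valued Entire Functions.* Pólya [9] proved that an entire function of exponential type less than $\log 2$ that takes integer values at $0,1,2,\dots$ is a polynomial. The classical argument is that its differences at the origin are integers tending to zero, so its Newton series terminates. We borrow this idea. Pólya's theorem itself does not apply, since an undersampled bandpass signal has large type. The constant $\pi/3$ also has its counterpart in that theory (see [10]), which Martínez-Nuevo and Oppenheim have applied to quantization [11].

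These observations suggest two questions.

- Q1) Can the integration constants be left undetermined, and the uniform bound on differences be dropped?
- Q2) Which ambiguity actually remains after recovery?

**Contributions.** For real bandpass signals and noiseless, ideal modulo samples, our contributions are the following.

1. We prove the theorem of [1] from one binomial series and one Fourier series. The proof gives an explicit recovery formula that uses only the samples with $k\ge0$.
2. The same proof widens the sampling condition, replacing $1/(2e)$ by the optimal constant $\pi/3$.
3. When a band edge is a multiple of the sampling frequency, we determine the exact ambiguity for bounded signals. Tones at that edge have to be excluded from the statement in [1], since one of them vanishes at every sampling instant.

## II. Signal Folding Architecture

**Acquisition.** For $\lambda>0$, let $\mathscr M_\lambda(x)$ be the element of $[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$. Given a period $T>0$, write $\Omega_{\mathsf S}=2\pi/T$ and

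$$
\gamma[k]=g(kT),\qquad y[k]=\mathscr M_\lambda(\gamma[k]).
$$

The difference operator $\Delta x[k]=x[k+1]-x[k]$ has integer coefficients. Hence, as observed in [2],

$$
\mathscr M_\lambda(\Delta^n y[k])=\mathscr M_\lambda(\Delta^n\gamma[k]). \tag{1}
$$

**Signal Model.** Fix $0<\Omega_{\mathsf L}<\Omega_{\mathsf U}$ and let $\mathcal K=\{\omega:\Omega_{\mathsf L}\le|\omega|\le\Omega_{\mathsf U}\}$. The class $\mathcal B_{(\Omega_{\mathsf L},\Omega_{\mathsf U})}$ consists of the real continuous functions $g$ of at most polynomial growth whose Fourier transform $\widehat g$ is supported in $\mathcal K$. For smooth $\varphi$, put

$$
\mathcal L(\varphi)=\frac1{2\pi}\langle\widehat g,\varphi\rangle .
$$

This is an ordinary integral for a finite-energy signal and a finite sum for a periodic one. For general $g$ we need only two textbook facts about compactly supported distributions [12, Secs. 2.3 and 7.1].

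- **(F1)** $\mathcal L(\varphi)$ depends only on the values of $\varphi$ near $\mathcal K$. It is continuous under uniform convergence of $\varphi$ and each of its derivatives on a neighborhood of $\mathcal K$. For every Schwartz function $\phi$,
$$
g(t)=\mathcal L(e^{\jmath\omega t}),\qquad (g*\phi)(t)=\mathcal L\big(\widehat\phi(\omega)e^{\jmath\omega t}\big).
$$
- **(F2)** A distribution supported on a finite set is a finite linear combination of Dirac masses at those points and their derivatives.

A bounded $g$ has *no spectral line* at $\omega_0$ if $\frac1{2R}\int_{-R}^R g(t)e^{-\jmath\omega_0t}\,dt\to0$ as $R\to\infty$. This holds for all finite-energy signals, and for periodic signals with no harmonic at $\omega_0$.

**Known Recovery Guarantee.** Theorem 1 of [1] asserts that $g\in\mathcal B_{(\Omega_{\mathsf L},\Omega_{\mathsf U})}$ can be recovered from $y$, up to an integer multiple of $2\lambda$, if for some integer $P\ge1$

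$$
\begin{cases}
\dfrac{\pi(P-1)}{\Omega_{\mathsf L}}\le T\le\dfrac{\pi(P-1)+1/(2e)}{\Omega_{\mathsf U}}, & P\text{ odd},\\[2ex]
\dfrac{\pi P-1/(2e)}{\Omega_{\mathsf L}}\le T\le\dfrac{\pi P}{\Omega_{\mathsf U}}, & P\text{ even}.
\end{cases} \tag{2}
$$

## III. Towards Computational Demodulation via Folded Newton Series

We work under the condition

$$
\begin{cases}
\dfrac{\pi(P-1)}{\Omega_{\mathsf L}}\le T<\dfrac{\pi(P-1)+\pi/3}{\Omega_{\mathsf U}}, & P\text{ odd},\\[2ex]
\dfrac{\pi P-\pi/3}{\Omega_{\mathsf L}}< T\le\dfrac{\pi P}{\Omega_{\mathsf U}}, & P\text{ even},
\end{cases} \tag{3}
$$

which follows from (2) because $1/(2e)<\pi/3$. Define the open $P$th Nyquist zone, and its endpoint that is a multiple of $\Omega_{\mathsf S}$, by

$$
\mathcal D=\{\omega:(P-1)\pi<|\omega|T<P\pi\},\qquad \Omega_0=\lfloor P/2\rfloor\,\Omega_{\mathsf S}.
$$

For either parity of $P$, condition (3) says that

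$$
\mathcal K\subset\mathcal D\cup\{\pm\Omega_0\}\qquad\text{and}\qquad \big||\omega|-\Omega_0\big|\,T<\frac\pi3\quad\text{for }\omega\in\mathcal K. \tag{4}
$$

Thus $\Omega_0\in\mathcal K$ only when the non-strict inequality in (3) is an equality, and then $\Omega_0$ is a band edge. This case is called *baseband relocation* in [1].

### A. Undersampling with the Ideal Modulo Architecture

**Theorem 1 (Unlimited Bandpass Sampling).** *Let $g\in\mathcal B_{(\Omega_{\mathsf L},\Omega_{\mathsf U})}$, let $y[k]=\mathscr M_\lambda(g(kT))$, and suppose that (3) holds for some integer $P\ge1$.*

**(i) Unfolding.** *The series*

$$
\widetilde\gamma[k]=\sum_{n=0}^\infty\binom kn\,\mathscr M_\lambda(\Delta^n y[0]) \tag{5}
$$

*converges for every $k\in\mathbb Z$, and $\widetilde\gamma[k]-\gamma[k]$ is a polynomial in $k$ with values in $2\lambda\mathbb Z$.*

**(ii) Demodulation.** *For every filter $\phi$ with $\widehat\phi\in C_c^\infty(\mathcal D)$,*

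$$
(g*\phi)(t)=T\sum_{k\in\mathbb Z}\widetilde\gamma[k]\,\phi(t-kT). \tag{6}
$$

*Hence $y$ determines $\widehat g$ away from $\pm\Omega_0$. If $\Omega_0\notin\mathcal K$, we may take $\widehat\phi=1$ near $\mathcal K$, and (6) returns $g$ exactly.*

**(iii) Band edge.** *If $\Omega_0\in\mathcal K$, two bounded signals of the class have the same modulo samples if and only if they differ by*

$$
u\cos(\Omega_0t)+v\sin(\Omega_0t),\qquad u\in2\lambda\mathbb Z,\quad v\in\mathbb R. \tag{7}
$$

*Their samples then differ by the constant $u$. The signals coincide if neither has a spectral line at $\Omega_0$.*

*Proof.* **(i)** Put $m(\omega)=e^{\jmath\omega T}-1$. Since $\Omega_0T\in2\pi\mathbb Z$, (4) gives

$$
|m(\omega)|=2\left|\sin\frac{(|\omega|-\Omega_0)T}{2}\right|<1,\qquad\omega\in\mathcal K .
$$

So $|m|\le q$ on a neighborhood of $\mathcal K$ for some $q\in(0,1)$, and there the $i$th derivative of $m^n$ is $O(n^iq^n)$. On that neighborhood, for each fixed $k\in\mathbb Z$, we therefore have

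$$
m^n\to0\qquad\text{and}\qquad e^{\jmath\omega kT}=(1+m)^k=\sum_{n=0}^\infty\binom kn m^n,
$$

uniformly together with every derivative. Expanding $m^n$ shows that $d_n:=\mathcal L(m^n)=\Delta^n\gamma[0]$. Applying $\mathcal L$ to the last display gives

$$
d_n\to0\qquad\text{and}\qquad\gamma[k]=\sum_{n=0}^\infty\binom kn d_n. \tag{8}
$$

By (1), the $n$th coefficient in (5) is $\mathscr M_\lambda(d_n)$, which equals $d_n$ as soon as $|d_n|<\lambda$. So (5) is the series (8) with finitely many coefficients changed by multiples of $2\lambda$. Each $\binom kn$ is an integer-valued polynomial in $k$, which proves (i).

**(ii)** Fix $t$ and let $\varphi(\omega)=\widehat\phi(\omega)e^{\jmath\omega t}$. Its periodization is smooth and has the Fourier series

$$
\Phi(\omega)=\sum_{\ell\in\mathbb Z}\varphi(\omega+\ell\,\Omega_{\mathsf S})=\sum_{k\in\mathbb Z}c_k\,e^{\jmath\omega kT},\qquad c_k=T\phi(t-kT).
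$$

The $c_k$ decay faster than any power of $|k|$, so this series converges uniformly with every derivative.

In units of $\pi/T$ we have $\Omega_{\mathsf S}=2$, and $\mathcal D$ consists of the intervals $(P-1,P)$ and $(-P,1-P)$. Their left endpoints have opposite parity. Hence the translates $\mathcal D+\ell\,\Omega_{\mathsf S}$ miss $\overline{\mathcal D}$ for $\ell\ne0$, and they miss $0$ for every $\ell$. Since $\varphi$ has compact support in $\mathcal D$, it follows that $\Phi=\varphi$ near $\mathcal K$ and $\Phi=0$ near $0$. The first property gives

$$
(g*\phi)(t)=\mathcal L(\varphi)=\mathcal L(\Phi)=\sum_k c_k\,\gamma[k]. \tag{9}
$$

The second gives $\sum_kc_k(\jmath kT)^i=\Phi^{(i)}(0)=0$ for all $i\ge0$. Adding a polynomial to $\gamma$ therefore leaves (9) unchanged, and (6) follows from (i).

At $t=0$, formula (6) gives $\widehat g$ on every test function supported in $\mathcal D$. The remaining claims follow from the inclusion in (4).

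**(iii)** Let $h$ be the difference of two bounded signals with the same modulo samples. By (ii), $\widehat h$ is supported in $\{\pm\Omega_0\}$. By (F2), $h(t)=u(t)\cos(\Omega_0t)+v(t)\sin(\Omega_0t)$ for real polynomials $u$ and $v$. Evaluating $h$ where the cosine or the sine equals $1$ shows that $u$ and $v$ are bounded along unbounded sequences, so they are constant. Moreover, $u=h(0)\in2\lambda\mathbb Z$.

Conversely, (7) has the constant samples $u$, which folding removes. Finally, the mean value of $h(t)e^{-\jmath\Omega_0t}$ is $(u-\jmath v)/2$, and it vanishes if neither signal has a spectral line at $\Omega_0$. ∎

**Remarks on Theorem 1.**

- *Relation to [1].* Theorem 1 covers every period allowed by (2). Recovery is exact if $\Omega_0\notin\mathcal K$, and also if the spectrum lies in the open band, since $\mathcal K$ can then be shrunk. In the remaining case, (iii) recovers the samples of a bounded signal up to the multiple of $2\lambda$ stated in [1]. It determines the signal itself once tones at $\Omega_0$ are excluded. That exclusion is necessary, because $g$ and $g+\sin(\Omega_0t)$ have identical samples even without folding.
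- *Hysteresis.* Parts (i) and (ii) use only that $y[k]-\gamma[k]\in2\lambda\mathbb Z$ for $k\ge0$. They therefore hold for the generalized modulo architecture of [1] with zero transient, with $\lambda$ replaced by its effective threshold $\lambda_h$.
- *Noise.* Formula (5) is meant for exact data, since $\Delta^n$ can amplify errors by $2^n$. We make no stability claim; see [13] for obstructions in the absence of an a priori bound.

Table I compares the proof with the existing one, including the simplification in [3].

**Table I. Steps in the two proofs**

| Task | [1], through [2], [3], [8] | Theorem 1 |
|---|---|---|
| Move the band to the origin | Auxiliary lowpass signal | Not needed |
| Make differences small | Uniform bound via Bernstein's inequality | $m^n\to0$, used only at $k=0$ |
| Choose a difference order | From a bound on the amplitude | Not needed |
| Invert the differences | Recursive summation | Binomial series |
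| Find integration constants | One estimate per intermediate level | Not needed |
| Return to the passband | Bandpass sampling theorem | One Fourier series |

### B. Recovery with a Fixed Difference Order

When an amplitude bound is known, as in Algorithm 1 of [1], a single difference order is enough. This variant is not needed for Theorem 1. It undoes the differences in the Fourier domain, as Beckmann, Bhandari and Iske do for first differences in [14].

**Corollary 1 (Fixed-Order Recovery).** *In the setting of Theorem 1, suppose that $\|g\|_\infty\le\beta$. There is an $N$, depending only on $\mathcal K$, $T$ and $\beta/\lambda$, such that whenever $\widehat\phi\in C_c^\infty(\mathcal D)$,*

$$
(g*\phi)(t)=T\sum_{k\in\mathbb Z}\mathscr M_\lambda(\Delta^Ny[k])\,\phi_N(t-kT),\qquad \widehat{\phi_N}(\omega)=\frac{\widehat\phi(\omega)}{(e^{\jmath\omega T}-1)^N}.
$$

*Proof.* Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $\mathcal K$ and supported where $|m|\le q$, and define $\kappa_N$ by $\widehat{\kappa_N}=\chi m^N$. Then $\kappa_N\to0$ in the Schwartz space, so we can choose $N$ with $\beta\|\kappa_N\|_1<\lambda$. By (F1), the bandpass signal $g*\kappa_N$ has the samples $\Delta^N\gamma[k]$. These are smaller than $\lambda$ in magnitude, so by (1) they equal $\mathscr M_\lambda(\Delta^Ny[k])$.

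Since $m$ has no zero in $\mathcal D$, we have $\widehat{\phi_N}\in C_c^\infty(\mathcal D)$. Apply (9) to the signal $g*\kappa_N$ and the filter $\phi_N$, and note that $g*\kappa_N*\phi_N=g*\phi$. ∎

## IV. Examples

The following examples can be checked by hand.

**Example 1: Folding a Newton Series.** Let $T=1$, $\lambda=3$ and $g(t)=16\cos((2\pi+\xi)t)$, where $\cos\xi=7/8$ and $0<\xi<\pi/3$. Condition (3) holds with $P=3$ for a narrow band around $2\pi+\xi$. At this frequency $|m|=1/2$, so $|d_n|\le16\cdot2^{-n}<\lambda$ for $n\ge3$.

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\gamma[n]$ | 16 | 14 | 8.5 | 0.875 |
| $y[n]$ | −2 | 2 | 2.5 | 0.875 |
| $d_n=\Delta^n\gamma[0]$ | 16 | −2 | −3.5 | 1.375 |
| $\mathscr M_\lambda(\Delta^ny[0])$ | −2 | −2 | 2.5 | 1.375 |

Only $d_0$ and $d_2$ are changed. Thus $\widetilde\gamma[k]=\gamma[k]-18+6\binom k2$, and the filter in (6) removes this quadratic error.

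**Example 2: Baseband Relocation.** The time-domain simulation in the arXiv version of [1] uses the band $(50\pi,51\pi)$ with $P=5$ and $T=0.08$. For this band and this $P$, the upper bound in (2) is about $0.0796$, so (2) does not cover the chosen period. Condition (3) does, as it reads $0.08\le T<13/153\approx0.085$. At $T=0.08$ we have $\Omega_0=50\pi=\Omega_{\mathsf L}$, and the invisible tone is $\sin(50\pi t)$.

**Example 3: Optimality of $\pi/3$.** Let $\omega_1=\Omega_0+\pi/(3T)$ for odd $P$, and $\omega_1=\Omega_0-\pi/(3T)$ for even $P$. The signal $4\lambda\cos(\omega_1t)$ has the samples $4\lambda\cos(\pi k/3)$, which repeat the pattern

$$
2\lambda\cdot(2,\,1,\,-1,\,-2,\,-1,\,1).
$$

Its modulo samples all vanish, although it is not of the form (7). So the strict inequalities in (3) cannot be made non-strict, and $\pi/3$ cannot be replaced by a larger constant. In particular, a gap in the aliased spectrum does not by itself ensure recovery of non-decaying signals.

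## V. Conclusions and Future Work

Under condition (3), folding alters only finitely many Newton coefficients of a bandpass signal, and bandpass interpolation ignores the resulting polynomial. These two facts prove the Unlimited Bandpass Sampling Theorem with the constant $\pi/3$, apart from the unavoidable ambiguity at a band edge that aliases to zero.

*Future Work.* Two questions are left open here.

- Which bands outside (3) allow recovery of all bounded signals? Integer filters other than $\Delta^n$ may help to describe them.
- How should $N$ and $\phi$ in Corollary 1 be chosen for noisy, finite records?

## Appendix

**Table II. Frequently used symbols**

| Symbol | Definition |
|---|---|
| $\mathscr M_\lambda$ | Reduction modulo $2\lambda$ into $[-\lambda,\lambda)$ |
| $T$, $\Omega_{\mathsf S}$ | Sampling period and sampling frequency $2\pi/T$ |
| $\gamma$, $y$, $\widetilde\gamma$ | Samples, modulo samples, and the folded Newton series (5) |
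| $\mathcal K$, $\mathcal D$ | Closed passband and open $P$th Nyquist zone |
| $\Omega_0$ | The endpoint $\lfloor P/2\rfloor\Omega_{\mathsf S}$ of $\mathcal D$ |
| $m(\omega)$ | Frequency response $e^{\jmath\omega T}-1$ of $\Delta$ |
| $\mathcal L$ | Pairing with $\widehat g/(2\pi)$ |

**Notation.** We write $\jmath=\sqrt{-1}$ and $\widehat f(\omega)=\int f(t)e^{-\jmath\omega t}dt$, extended to tempered distributions by duality. The space $C_c^\infty(\mathcal D)$ consists of the smooth functions with compact support in $\mathcal D$. "Near" a set means on an open set containing it. For $k\in\mathbb Z$ and $n\ge0$, $\binom kn=k(k-1)\cdots(k-n+1)/n!$.
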